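# An Exponential Distribution-Free Advantage of Ordinary SGD over Linear Models and Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether ordinary neural network training can outperform linear models when it must succeed under every input distribution. We construct a class of Boolean functions on $\{\pm1\}^n$ that mini-batch stochastic gradient descent (SGD) learns to any constant error, in polynomial time, under every distribution. The model is a fully connected ReLU network with four hidden layers and Gaussian fan-in initialization. All layers are trained together on the logistic loss, with a constant batch size and inverse square root step sizes. The class has dimension complexity $2^{n^{\Omega(1)}}$. The same lower bound holds for its statistical query complexity and for the number of random features needed to achieve nontrivial squared loss. The best previous distribution-free separation for a natural gradient method was quasi-polynomial, and it used injected noise, layer-wise training and an architecture matched to the class. Our proof rests on a general guarantee: up to a constant factor in the error, SGD competes with every function of the relative Hamming distances to the examples in its first mini-batch.

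## 1 Introduction

Neural networks can learn features, while a linear model must use the features it is given. Almost every theorem that turns this difference into a computational advantage assumes a particular input distribution. Does the advantage survive when no such assumption is made?

Karchmer and Malach (2025) argued that it does not. They pass from gradient descent with coarse gradients to statistical query (SQ) learning, and from there to random features. Feldman, Kamath and Srebro (2026) then posed the question for standard networks: is everything that SGD learns under every distribution also learnable by a linear model? Barzilai (2026) gave a quasi-polynomial separation for a two-stage gradient method with injected noise, and asked whether ordinary SGD can achieve a comparable one.

**This work in brief.** We show that ordinary SGD achieves an exponential separation. The same class also separates it from all SQ algorithms.

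> There is a class that SGD on a standard ReLU network learns under every distribution in polynomial time, although every linear representation of it has exponential dimension and every SQ learner for it has exponential complexity.

**Why the result matters.** Two arguments are often used to predict the limits of gradient descent. One compares it with linear models. The other regards a mini-batch gradient as a statistical query. Both were known to fail exponentially for networks engineered to emulate other algorithms. We show that they also fail exponentially for a randomly initialized, fully connected network whose hyperparameters depend only on the input length and the desired error.

The reason is that a small mini-batch writes individual examples into the weights. The later layers can then compare a new input with those examples in a highly nonlinear way. Fixed features cannot depend on the examples, and a statistical query reveals only an average over them.

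**The main theorem in more detail.** Fix $\epsilon>0$. Our network has polynomial width and is trained for polynomially many steps, with a batch size that depends only on $\epsilon$. No layer is frozen, and there is no added noise, clipping, projection or regularization. For every target in the class and every distribution on the whole cube, the expected classification error is at most $\epsilon$. The lower bounds have the form $2^{n^c}$ for an absolute constant $c>0$. Theorem 3.1 is the formal statement.

**Techniques and further contributions.** The proof has two independent parts.

- We prove a guarantee for SGD that applies to every Boolean target (Theorem 4.3). Call the examples in the first batch *landmarks*. SGD competes with any rule that depends on the differences between the distances from the input to the landmarks. It also corrects that rule on sets described by a cubic polynomial and a short list of exceptions.
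- We encode the points of a finite geometry as Boolean strings, and let each line define a target (Theorem 4.4). Two points on a common line have Hamming distance divisible by four. For other pairs, the distance is pseudorandomly $0$ or $2$ modulo four. A few landmarks therefore nearly determine the target. The lower bounds follow from the expansion of the geometry.

## 2 Related Work

Dimension complexity was studied by Ben-David, Eiron and Simon (2002), and its probabilistic version by Kamath, Montasser and Srebro (2020). Patel (2026) found a class of DNF formulas whose dimension complexity is quasi-polynomially larger than its distribution-free SQ complexity.

The closest work is that of Barzilai (2026), who learns Patel's class with a two-layer network. The network is divided into blocks that match the terms of the DNF. Training consists of one sign-gradient step with noise added to the biases, followed by projected SGD on the output layer. The stated separation is between running time $R$ and dimension $R^{\Omega((\log R)^{1/3})}$. That proof also uses neurons that isolate a few examples of the first batch. There they are produced by the injected noise, while here they are produced by backpropagation through the random initialization.

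Abbe and Sandon (2020) and Abbe et al. (2021) showed that SGD can emulate general learning algorithms, including algorithms outside the SQ model. Their networks and initial weights encode the algorithm being emulated. Barzilai and Shamir (2026) discuss other ways in which SQ bounds can mispredict the behavior of SGD. To our knowledge, no exponential advantage over all SQ algorithms was known for a fully connected network with standard random initialization.

Several of our ideas have earlier sources. Learning from similarities to sampled landmarks is due to Balcan and Blum (2006). A large first gradient step is used in distribution-specific settings by Daniely and Malach (2020), Ba et al. (2022) and Damian, Lee and Soltanolkotabi (2022). We treat the wide layers by neural tangent kernel arguments (Jacot et al., 2018; Allen-Zhu et al., 2019), and we adapt the perceptron argument for homogeneous networks of Brutzkus et al. (2018). Lines over finite fields were used for SQ lower bounds by Feldman (2017), and our spectral bound on dimension complexity follows Alon, Moran and Yehudayoff (2016). The new parts are the upper bound for SGD and the encoding that makes it applicable.

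## 3 Technical Overview and Theorem Statements

Let $X=\{\pm1\}^n$, with Hamming distance $\operatorname{dist}$. For a target $h:X\to\{\pm1\}$, an example distribution $\rho$ on $X$ and a predictor $f:X\to\mathbb R$, write
$$\operatorname{err}_{h,\rho}(f)=\Pr_{x\sim\rho}[h(x)f(x)\le0].$$
We write $|v|$ for the Euclidean norm of a vector and $\|\cdot\|$ for operator and Hilbert space norms.

### 3.1 Learning Paradigms

**Mini-batch SGD.** Let $\sigma(z)=\max(z,0)$, applied coordinatewise. The network is
$$f_\theta(x)=a^\top\sigma\big(U\sigma(W_3\sigma(W_2\sigma(W_1x)))\big).$$
Its weights are initialized as independent centered Gaussians of variance $1/\text{fan-in}$. At step $t=0,1,2,\dots$, we draw a fresh batch $S_t$ of $b$ independent examples from $\rho$ and set
$$\theta_{t+1}=\theta_t-\frac{\eta_t}{b}\sum_{x\in S_t}\nabla_\theta\log\big(1+e^{-h(x)f_{\theta_t}(x)}\big),\qquad \eta_t=\frac{\eta_0}{\sqrt{1+\Lambda t}}.$$
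Gradients are computed exactly by backpropagation, with $\sigma'(0)=0$. The output is $\hat f=f_{\theta_t}$ for a uniformly random $t\in\{1,\dots,T\}$.

We call this an *SGD method*. Its *size* is the largest of the four widths, $T$, $\Lambda$ and $1/\eta_0$.

**Linear learning.** The dimension complexity $\operatorname{dc}(\mathcal F)$ of a class $\mathcal F$ is the least $p$ admitting a map $\phi:X\to\mathbb R^p$ with the following property. For each $h\in\mathcal F$, some $w\in\mathbb R^p$ satisfies $h(x)\langle w,\phi(x)\rangle>0$ for all $x$. In learning with random features, $\phi$ is drawn from a distribution $\mathcal E$ that does not depend on $h$ or $\rho$.

**Statistical query learning** (Kearns, 1998). An SQ method adaptively submits queries $\varphi:X\times\{\pm1\}\to[-1,1]$ and then outputs a predictor. An oracle answers each query with any number within a given tolerance of $\mathbb E_{x\sim\rho}\,\varphi(x,h(x))$. The method may be randomized and computationally unbounded.

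### 3.2 Main Theorem Statement

**Theorem 3.1 (Main theorem).** *There is a constant $c>0$ and, for all large $n$, a class $\mathcal F_n$ of Boolean functions on $\{\pm1\}^n$, with a distribution $\rho_h$ for each $h\in\mathcal F_n$, such that the following hold with $B=2^{n^c}$.*

1. *For every $\epsilon>0$ there are constants $b$ and $C$ such that, for all large $n$, some SGD method with batch size $b$ and size at most $n^C$ satisfies*
$$\mathbb E\,\operatorname{err}_{h,\rho}(\hat f)\le\epsilon\qquad\text{for every }h\in\mathcal F_n\text{ and every distribution }\rho\text{ on }\{\pm1\}^n.$$

2. *We have $\operatorname{dc}(\mathcal F_n)\ge B$. Moreover, for every distribution $\mathcal E$ over feature maps of dimension at most $B$, and for $h$ uniform in $\mathcal F_n$,*
$$\mathbb E_h\,\mathbb E_{\phi\sim\mathcal E}\ \inf_w\ \mathbb E_{x\sim\rho_h}\tfrac12\big(\langle w,\phi(x)\rangle-h(x)\big)^2\ \ge\ \tfrac12-\tfrac1B.$$

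3. *Every SQ method that makes at most $B$ queries of tolerance at least $1/B$ has expected error at least $\frac12-\frac1B$ on some pair $(h,\rho_h)$, for some valid oracle.*

The zero predictor has squared loss $1/2$. So part 2 gives an exponential lower bound on the average probabilistic dimension complexity of Karchmer and Malach, for the squared loss and the uniform prior.

**A note on scope.** The exponent $C$ depends on $\epsilon$. The decay constant $\Lambda$ is polynomially large, so the first step is much larger than the others. The proof also allows a constant step size after the first step. It does not cover batch size one, or a step size that is constant from the start.

Karchmer and Malach consider gradients that are coarse relative to the batch size, where SGD can be simulated by statistical queries (Abbe et al., 2021). Our SGD methods lie outside that regime, as part 3 shows they must.

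We prove no lower bound for random features under the 0/1 loss. Our class can be evaluated by polynomial-size circuits. By a theorem of Alman and Williams (2017), a superpolynomial bound of that kind would separate polynomial-size circuits from polynomial-size depth-two threshold circuits.

### 3.3 Technical Tools

**The arc-cosine kernel** (Cho and Saul, 2009). For $r\in[-1,1]$, let
$$\kappa(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)\,r}{\pi},\qquad\text{so that}\qquad \kappa'(r)=1-\frac{\arccos r}{\pi}.$$
If $g,g'$ are standard Gaussians with correlation $r$, then $\mathbb E\,\sigma(g)\sigma(g')=\kappa(r)/2$ and $\Pr[g>0,\,g'>0]=\kappa'(r)/2$.

The function $\kappa$ is convex and increases from $\kappa(-1)=0$ to $\kappa(1)=1$. Its Taylor coefficients $\kappa_j$ are nonnegative. Expanding $\kappa''(r)=1/(\pi\sqrt{1-r^2})$ gives $\kappa_j=\Omega(j^{-5/2})$ for even $j\ge2$, and we have $\kappa_0=1/\pi$ and $\kappa_1=1/2$.

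**Sign-rank.** We use the following form of Forster's bound.

**Theorem 3.2 (Forster et al., 2001).** *If every entry of a real $m\times m$ matrix $Y$ has absolute value at least $1$, then every matrix with the same signs as $Y$ has rank at least $m/\|Y\|$.*

**The symplectic quadrangle** (see Payne and Thas, 1984). Let $q$ be a power of two. On $\mathbb F_q^4$, define the symmetric and alternating form
$$[u,v]=u_1v_2+u_2v_1+u_3v_4+u_4v_3.$$
A *point* is a nonzero vector whose first nonzero coordinate is $1$. A *line* is the set of points in a two-dimensional subspace on which the form vanishes.

There are $(q+1)(q^2+1)$ points and equally many lines. Each line has $q+1$ points, and each point lies on $q+1$ lines. If a point $v$ is not on a line $\ell$, then exactly one $u\in\ell$ satisfies $[u,v]=0$.

## 4 Modular Proof of Theorem 3.1

Two definitions connect the analysis of SGD with the construction of the class.

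**Definition 4.1 (Landmark rule).** Given $x_1,\dots,x_b\in X$, a *landmark rule* is a function $\psi:X\to\{\pm1\}$ whose value at $x$ depends only on the differences $\operatorname{dist}(x,x_i)-\operatorname{dist}(x,x_1)$, for $i\le b$.

**Definition 4.2 (Simple set).** A set $E\subseteq X$ is *simple for $h$* if there is a function $Q=Q_1+Q_2$ on $X$ such that:

- $Q=0$ outside $E$, and $hQ\ge1$ on $E$;
- $Q_1$ is a multilinear polynomial of degree at most three whose coefficient vector has norm at most $n^2$;
- $\sum_{x\in X}Q_2(x)^2\le n^4$.

Define
$$\operatorname{opt}_b(h,\rho,E)=\mathbb E_{x_1,\dots,x_b\sim\rho}\ \min_\psi\ \Pr_{x\sim\rho}\big[x\notin E\text{ and }\psi(x)\ne h(x)\big],$$
where the minimum is over landmark rules for $x_1,\dots,x_b$.

**Theorem 4.3 (SGD competes with landmark rules).** *For every $b$ there is a constant $C$ such that, for all large $n$, some SGD method with batch size $b$ and size at most $n^C$ has the following property. For every $h:X\to\{\pm1\}$, every $\rho$, and every $E$ that is simple for $h$,*
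$$\mathbb E\,\operatorname{err}_{h,\rho}(\hat f)\le40\operatorname{opt}_b(h,\rho,E)+o(1).$$
*The last term tends to zero as $n\to\infty$, uniformly in $h$, $\rho$ and $E$.*

**Theorem 4.4 (A hard class with good landmarks).** *There are classes $\mathcal F_n$ that satisfy parts 2 and 3 of Theorem 3.1 and have the following property. Let $0<\delta<1$ and $b=\lceil(4/\delta)\ln(2/\delta)\rceil$. For all large $n$, every $h\in\mathcal F_n$ and every $\rho$ admit a set $E$, simple for $h$, with $\operatorname{opt}_b(h,\rho,E)\le\delta$.*

These theorems are proved in Appendices A and B.

*Proof of Theorem 3.1.* Take the classes of Theorem 4.4. Given $\epsilon\in(0,1)$, put $\delta=\epsilon/80$ and apply Theorem 4.3 with the corresponding $b$. The expected error is at most $\epsilon/2+o(1)$ for every $h\in\mathcal F_n$ and every $\rho$. ∎

## 5 Outline of Proof of Theorem 4.3

The third hidden layer is much narrower than the other three, and we call it the *bottleneck*.

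- **Step 1 (Sections A.1 and A.2).** The wide parts of the network on either side of the bottleneck each evolve as a kernel machine. Their composition does not, because the bottleneck activations change greatly.

- **Step 2 (Section A.3).** The first step adds a large vector to the bottleneck. This vector depends on the input only through its distances to the landmarks. The distances divide the cube into polynomially many *cells*. For a suitable ratio between the first two widths, different cells are sent in well-separated directions.

- **Step 3 (Section A.4).** All layers keep moving, and the loss is neither convex nor smooth. Nevertheless, the output stays close to the sum of a large term attached to the cell and a correction learned by the lower layers.

- **Step 4 (Section A.5).** A descent argument for the output layer shows that the average residual on every cell is usually small. This removes the large term from a perceptron-style bound on the norm of the correction. Frequent errors on a simple set would violate that bound. Together, the two conclusions give the comparison with any landmark rule.

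## 6 Conclusion

Requiring success under every distribution does not confine ordinary SGD to classes of small dimension complexity, or to classes that are easy for statistical queries. In both comparisons the gap can be exponential.

**Implications and open problems.** An SQ lower bound does not by itself rule out learning by a standard network trained with small batches. Our class is artificial and our polynomials are large, so we make no claim that this mechanism is common in practice. We leave open the case of a constant step size with one example per step, and whether the cost can be made polynomial in $1/\epsilon$.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
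- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.
- N. Alon, S. Moran and A. Yehudayoff. Sign rank versus VC dimension. COLT, 2016.
- J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu and G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS, 2022.
- M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. ICML, 2006.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. JMLR, 2002.
- A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
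- Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- A. Damian, J. D. Lee and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
- A. Daniely and E. Malach. Learning parities with neural networks. NeurIPS, 2020.
- V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.
- V. Feldman, P. Kamath and N. Srebro. Invited open problem: Is the power of deep learning over linear models inherently distribution dependent? COLT, PMLR 336:7117–7122, 2026.
- J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. FSTTCS, 2001.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
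- A. Karchmer and E. Malach. The power of random features and the limits of distribution-free gradient descent. ICML, 2025.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
- S. E. Payne and J. A. Thas. *Finite Generalized Quadrangles*. Pitman, 1984.

## A Proof of Theorem 4.3

**Notation.** The batch size $b$ is fixed and $n$ is large. Implied constants may depend on $b$. We write $y=y'\pm\delta$ when $y-y'$ has norm at most $\delta$. For a vector $z$, let $D(z)$ be the diagonal matrix with entries $\mathbf 1[z_l>0]$.

Let $\omega$ be a standard Gaussian vector in $\mathbb R^d$. For $v\in\mathbb R^d$, regard $\sigma_v(\omega)=\sigma(\omega\cdot v)$ as an element of $L^2(\omega)$. Then $\|\sigma_v-\sigma_{v'}\|\le|v-v'|$. Define
$$M(v,v')=\mathbb E\big[\omega\omega^\top\mathbf 1[\omega\cdot v>0]\,\mathbf 1[\omega\cdot v'>0]\big].$$

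For $\lambda\in[1,2]$, define
$$\Theta(r)=\kappa(\kappa(r))+\lambda\,\kappa(r)\,\kappa'(\kappa(r)),\qquad\Theta(x,x')=\Theta(\langle x,x'\rangle/n).$$
We have $1/\pi\le\Theta\le3$. The Taylor coefficients of $\Theta$ are nonnegative, so it is a positive semidefinite kernel on $X$. Let $\mathcal H$ be its reproducing kernel Hilbert space.

### A.1 Three facts about the kernels

**Lemma A.1.** *Every $Q$ as in Definition 4.2 satisfies $\|Q\|_{\mathcal H}=O(n^5)$.*

*Proof.* The coefficient of $r^j$ in $\Theta$ is at least its coefficient in $\kappa_2\kappa(r)^2$, which is $\Omega((j+1)^{-5/2})$ for every $j$. Dropping terms from the series can only increase norms. The kernel $(\langle x,x'\rangle/n)^j$ has feature map $(x/\sqrt n)^{\otimes j}$, so $\|Q_1\|_{\mathcal H}=O(n^{3/2}n^2)$.

For $j=2n^2$, consider the matrix on $X\times X$ with entries $r^j+r^{j+1}$, where $r=\langle x,x'\rangle/n$. Its diagonal entries are $2$, its antipodal entries are $0$, and its other entries have absolute value at most $2e^{-4n}$. By diagonal dominance it is $\succeq I$. Hence $\Theta\succeq\Omega(n^{-5})I$, and $\|Q_2\|_{\mathcal H}=O(n^{5/2}n^2)$. ∎

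The next lemma selects $\lambda$, which will be the ratio of the first two widths.

**Lemma A.2.** *There is $\lambda\in[1,2]$, with $n^5\lambda$ an integer, such that*
$$|\Theta(r_1)\Theta(r_2)-\Theta(r_3)\Theta(r_4)|\ge n^{-14}$$
*whenever $r_1,\dots,r_4\in\{-1,-1+2/n,\dots,1\}$ and $\{r_1,r_2\}\ne\{r_3,r_4\}$ as multisets.*

*Proof.* Put $t=\kappa(r)\in[0,1]$. By convexity, distinct grid values of $r$ give values of $t$ that differ by at least $\kappa(-1+2/n)=\Omega(n^{-3/2})$. Write
$$\Theta(r)=\kappa(t)\big(1+\lambda\zeta(t)\big),\qquad\zeta(t)=\frac{t\kappa'(t)}{\kappa(t)}=1-\frac{\sqrt{1-t^2}}{\pi\kappa(t)}\in[0,1].$$
On $[0,1)$ we have $1/\pi\le\kappa\le1$ and $\kappa'\ge1/2$. It follows that
$$\zeta'(t)\ge\frac{t+\frac12\sqrt{1-t^2}}{\pi}\ge\frac1{2\pi}.$$
So distinct grid values give values of both $\zeta$ and $\Theta$ that differ by $\Omega(n^{-3/2})$. This proves the inequality for every $\lambda$ when the two multisets share an element.

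Suppose they are disjoint, and put $t_i=\kappa(r_i)$ and $\zeta_i=\zeta(t_i)$. The difference of products is a polynomial of degree at most two in $\lambda$, with homogenization
$$\kappa(t_1)\kappa(t_2)(y+\lambda\zeta_1)(y+\lambda\zeta_2)-\kappa(t_3)\kappa(t_4)(y+\lambda\zeta_3)(y+\lambda\zeta_4).$$
At $(y,\lambda)=(-\zeta_1,1)$, this has absolute value $\Omega(n^{-3})$. So some coefficient has absolute value $\Omega(n^{-3})$.

If the inequality failed at three of the points $\lambda=1+in^{-5}$, $0\le i\le n^5$, Lagrange interpolation would bound all coefficients by $O(n^{10}n^{-14})$, a contradiction. Each quadruple therefore excludes at most two points. Since $2(n+1)^4<n^5$, some point remains. ∎

**Lemma A.3.** *Let $v_1,\dots,v_m\in\mathbb R^d$ be unit vectors with $0\le v_i\cdot v_j\le1-\delta$ for $i\ne j$, where $0<\delta\le1$. Then the block matrix $(M(v_i,v_j))_{i,j}$ has least eigenvalue at least $(\delta/2m)^{O(1)}$, independently of $d$.*

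*Proof.* Let $\phi_k(v)=|v|^{1-k}v^{\otimes k}$. By the arc-cosine formula,
$$\langle\sigma_v,\sigma_{v'}\rangle=\tfrac12\sum_k\kappa_k\langle\phi_k(v),\phi_k(v')\rangle.$$
Apply this to a sum of difference quotients at the $v_i$, in arbitrary directions $w_i$. Keeping one term of the series and passing to the limit gives, for every $k$,
$$\sum_{i,j}w_i^\top M(v_i,v_j)w_j\ge\frac{\kappa_k}{2}\Big|\sum_iY_i\Big|^2,$$
where $Y_i$ is the derivative of $\phi_k$ at $v_i$ in direction $w_i$.

Let $w_i^\perp$ be the part of $w_i$ orthogonal to $v_i$. Then $Y_i$ is $(v_i\cdot w_i)v_i^{\otimes k}$ plus the $k$ tensors obtained from $v_i^{\otimes k}$ by replacing one factor with $w_i^\perp$. Thus, for $k\ge2$,
$$|Y_i|\ge|w_i|,\qquad|\langle Y_i,Y_j\rangle|\le(k+1)^2(1-\delta)^{k-2}|w_i||w_j|\quad(i\ne j).$$
Choose an even $k=O(\delta^{-1}\log(2m/\delta))$ with $m(k+1)^2(1-\delta)^{k-2}\le1/2$. The quadratic form is then at least $(\kappa_k/4)\sum_i|w_i|^2$. ∎

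### A.2 Hyperparameters and the wide layers

Fix $\lambda$ from Lemma A.2. Choose integers
$$n\ll d\ll\tau\ll R\ll T\ll N,$$
each a sufficiently large constant power of the preceding one. The four hidden widths are $N_1=4\lambda RN$, $N_2=4RN$, $d$ and $N$. Set $\eta_0=\sqrt d/N$ and $\Lambda=R^2T/\tau^2$.

Write $\eta_t=\alpha_t\sqrt d/(RN)$. The only properties of the schedule that we use are
$$\alpha_0=R,\qquad\frac{\tau}{2T}\le\alpha_t\le\frac{\tau}{\sqrt T}\quad(1\le t\le T),\qquad\sum_{t=1}^T\alpha_t\le2\tau.\tag{1}$$
Put $\xi=N^{-1/10}$. The letter $P$ denotes a bound of the form $d^{O(1)}$, which may change between occurrences. **Its exponent never depends on the choices of $\tau,R,T,N$.**

Using the weights at time $t$, define
$$Z_t(x)=d^{-1/2}W_3\sigma(W_2\sigma(W_1x)),\qquad v_t(x)=\sigma(Z_t(x)),$$
$$F_t(v)=a^\top\sigma(Uv),\qquad\Gamma_t(v)=U^\top D(Uv)a.$$
The network output is $f_t(x)=\sqrt d\,F_t(v_t(x))$. The vector $\Gamma_t(v)$ is the gradient of $F_t$ computed by backpropagation. It is invariant under positive scaling of $v$, and $F_t(v)=v\cdot\Gamma_t(v)$.

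The residual and the gradient reaching the bottleneck are
$$c_t(x)=\frac{h(x)}{1+e^{h(x)f_t(x)}},\qquad g_t(x)=D(Z_t(x))\,\Gamma_t(v_t(x)).$$
Since $y/(1+e^y)\le1$ for all real $y$,
$$c_t(x)F_t(v_t(x))\le1.\tag{2}$$

For $t\ge1$, we record the updates in $Z^*,\Delta_t\in\mathcal H^d$ and $A_t\in L^2(\omega)$:
$$Z^*=\frac1b\sum_{x\in S_0}c_0(x)\Theta(x,\cdot)g_0(x),\qquad\Delta_t=\sum_{s=1}^{t-1}\frac{\alpha_s}{b}\sum_{x\in S_s}c_s(x)\Theta(x,\cdot)g_s(x),$$
$$A_t=\sum_{s=0}^{t-1}\frac{\alpha_s}{Rb}\sum_{x\in S_s}c_s(x)\,\sigma_{v_s(x)}.$$
These are defined from the actual SGD trajectory. Finally, using the initial $U$, let
$$\hat M(v,v')=\frac dN\,U^\top D(Uv)D(Uv')U.$$

**Lemma A.4.** *With probability $1-o(1)$ over the initialization, the following hold.*

*(a) $\|\hat M(v,v')-M(v,v')\|\le\xi$ for all $v,v'$.*

*(b) For all $x$ and all nonzero $v,v'$, we have $|Z_0(x)|\le1$, $|\Gamma_0(v)|\le n$ and*
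$$|\Gamma_0(v)-\Gamma_0(v')|\le n\big(\angle(v,v')^{1/4}+\xi^{1/2}\big).$$

*(c) Take any target, any batches and any $1\le t\le T+1$. Suppose $|Z_s(x)|\le R^2$ and $|\Gamma_s(v)|\le R^2$ for all $s<t$ and all $x,v$. Then for all $x,v$,*
$$Z_t(x)=Z_0(x)+RZ^*(x)+\Delta_t(x)\pm\xi,\tag{3}$$
$$\Gamma_t(v)=\Gamma_0(v)+\mathbb E_\omega\big[A_t(\omega)\mathbf 1[\omega\cdot v>0]\,\omega\big]\pm\xi,\tag{4}$$
$$F_t(v)=F_0(v)+\langle A_t,\sigma_v\rangle\pm\xi|v|.\tag{5}$$

*Proof.* In this proof, $\tilde O$ hides fixed powers of $R$ and $\log N$. Write $H_1(x)$ and $H_2(x)$ for the first two hidden layers, and put $D_x=D(W_2H_1(x))$.

*Initialization.* Apply Gaussian concentration one layer at a time, with a union bound over $x,x'\in X$. With $r=\langle x,x'\rangle/n$, we obtain
$$\frac{H_1(x)\cdot H_1(x')}{N_1}\approx\frac{\kappa(r)}2,\qquad\frac{H_2(x)\cdot H_2(x')}{N_2}\approx\frac{\kappa(\kappa(r))}4,\qquad W_3D_xD_{x'}W_3^\top\approx\frac{\kappa'(\kappa(r))}2I.\tag{6}$$
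Each error is $\tilde O(N^{-1/4})$, since $\kappa$ is Lipschitz and $\kappa'$ is Hölder continuous with exponent $1/2$. Standard tail bounds also give the following.

- $\|W_2\|,\|W_3\|=O(1)$, and $|Z_0(x)|\le1$ for all $x$.
- The columns of $W_3$ and the entries of $a$ have size $\tilde O(N^{-1/2})$. The rows $U_l$ have norm $\tilde O(1)$.
- For each $x$, only $\tilde O(N^{2/3})$ entries of $W_2H_1(x)$ have absolute value at most $N^{-1/3}$.
- For each unit vector $v$, at most $N^{1/4}$ rows satisfy $|U_l\cdot v|\le1/N$.

For the last item, take an $N^{-2}$-net of the sphere, of size at most $(3N^2)^d$. At a net point, the number of rows with $|U_l\cdot v|\le2/N$ is binomial with mean $O(\sqrt d)$. It exceeds $N^{1/4}$ with probability at most $2^{-N^{1/4}}$, so a union bound applies.

*Part (a).* The matrix $\hat M$ is the empirical version of $M$ for the $N$ standard Gaussian vectors $\sqrt d\,U_l$. By Sauer's lemma, the pair $(D(Uv),D(Uv'))$ takes at most $(N+1)^{2d}$ values. Symmetrization and Massart's finite class lemma bound the expected uniform error in each entry by $O(\sqrt{d\log N/N})$. By Markov's inequality, the uniform error in operator norm is $\tilde O(N^{-1/4})$ with probability $1-o(1)$.

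*Part (b).* For a unit vector $y$, Cauchy–Schwarz gives
$$\mathbb E\Big[(\omega\cdot y)^2\,\big|\mathbf 1[\omega\cdot v>0]-\mathbf 1[\omega\cdot v'>0]\big|\Big]\le\sqrt{3\angle(v,v')/\pi}\le\angle(v,v')^{1/2}.\tag{7}$$
Condition on $U$. The vectors $\Gamma_0(v)$ are jointly centered Gaussian, with covariance $\hat M(v,v')/d$. So the covariance of $\Gamma_0(v)$ has norm at most $2/d$. By (7), that of $\Gamma_0(v)-\Gamma_0(v')$ has norm at most $(\angle(v,v')^{1/2}+4\xi)/d$. A union bound over the $(N+1)^{2d}$ patterns proves (b), even with $O(\sqrt{\log N})$ in place of $n$.

*Part (c), lower layers.* An example $x'\in S_s$ changes $(W_1,W_2,W_3)$ by the gradient of $y\cdot W_3H_2(x')$, where the vector $y=\eta_sc_s(x')g_s(x')/b$ is held fixed. The sum of $|y|$ over all examples before time $t$ is $\tilde O(1/N)$.

While these three matrices are within Frobenius distance $1$ of their initial values, $\|W_2\|$ and $\|W_3\|$ are $O(1)$, and $|H_1|$ and $|H_2|$ are $\tilde O(\sqrt N)$. By induction over the steps, $W_1$ therefore moves by a total of $\tilde O(1/N)$ in Frobenius norm, and $W_2,W_3$ move by $\tilde O(N^{-1/2})$.

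Consequently, $H_1(x)$ changes by $\tilde O(1/N)$ and $W_2H_1(x)$ changes by $\tilde O(1)$. Only $\tilde O(N^{2/3})$ entries of the latter can change by more than $N^{-1/3}$. So only $\tilde O(N^{2/3})$ entries of $D_x$ change, and $W_3D_x$ changes by $\tilde O(N^{-1/6})$. These bounds also hold on the segments between consecutive iterates.

Along such a segment, $W_3H_2(x)$ is continuous and piecewise polynomial, and backpropagation gives its derivative almost everywhere. Through $W_3$ and $W_2$, the example $x'$ contributes
$$\Big(H_2(x)\cdot H_2(x')\,I+H_1(x)\cdot H_1(x')\,(W_3D_x)(W_3D_{x'})^\top\Big)y$$
to this derivative. Here the factors involving $x'$ are evaluated at the start of the segment. Through $W_1$ it contributes $O(n)|y|$.

By (6) and the movement bounds, the whole contribution is $RN\,\Theta(x',x)\,y\pm\tilde O(N^{5/6})|y|$. Integrating along the segments and summing proves (3), with error $\tilde O(N^{-1/6})\le\xi$.

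*Part (c), upper layers.* The step sizes sum to $\tilde O(1/N)$, and $|v_s(x)|\le R^2$. By induction, each entry of $a$ moves by $\tilde O(1/N)$, and each row of $U$ moves by $\tilde O(N^{-3/2})$. Thus at most $N^{1/4}$ entries of $D(Uv)$ change, for any $v$. Writing $U^0$ for the initial matrix and $a^t$ for the output weights at time $t$, we get
$$\Gamma_t(v)=(U^0)^\top D(U^0v)\,a^t\pm\tilde O(N^{-1/4}).$$

An example $x\in S_s$ adds $\eta_s\sqrt d\,c_s(x)\sigma(Uv_s(x))/b$ to $a$. Replacing $U$ by $U^0$ in these increments changes the last display by $\tilde O(N^{-3/2})$. After that replacement, the example contributes
$$\frac{\alpha_s}{Rb}\,c_s(x)\,\hat M(v,v_s(x))\,v_s(x).$$
Replacing $\hat M$ by $M$ costs $\tilde O(N^{-1/4})$ in total and gives (4). Taking the inner product with $v$ gives (5). ∎

### A.3 The first step

Fix the first batch, and let $x_1,\dots,x_{b'}$ be its distinct points. The *profile* of $x$ is $(\operatorname{dist}(x,x_i))_{i\le b'}$. Two inputs are in the same *cell* if their profiles are equal, or if both profiles are constant vectors. There are at most $(n+1)^b$ cells $C_j$, and every landmark rule is constant on each.

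Put $w(x)=\Theta(x_1,x)\in[1/\pi,3]$. The vector $Z^*(x)/w(x)$ is constant on each cell. So there are vectors $e_j\in\mathbb R^d$ with
$$\sigma(Z^*(x))=w(x)\,e_j\qquad(x\in C_j).$$

**Lemma A.5 (Landmark lemma).** *With probability $1-o(1)$ over the initialization, uniformly in the target and the first batch, the following hold.*

*(a) $1/P\le|e_j|\le P$, and the Gram matrix of the functions $\sigma_{e_j}$ is $\succeq I/P$.*

*(b) Each coordinate of each $Z^*(x)$ is either zero or at least $1/P$ in absolute value.*

*(c) There is $u\in\mathbb R^d$ with $|u|\le P$, supported on coordinates where $Z^*(x)$ is positive for all $x$, such that for all $i,j$,*
$$u\cdot v_0(x_i)=0,\qquad u\cdot e_j=0,\qquad u\cdot\Gamma_0(e_j)=1.$$

*Proof.* In this proof, exponents written as $n^{O(1)}$ do not depend on the choice of $d$. Abbreviate $v_i=v_0(x_i)$ and $\gamma_i=\Gamma_0(v_i)$.

*The gradients are nondegenerate.* Given $W_1$ and $W_2$, the $d$ coordinates of $\sqrt d\,Z_0$ are independent centered Gaussian processes. Their covariance is the middle expression in (6). By Chebyshev's inequality, with probability $1-o(1)$, each set
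$$I_i=\{l:\sqrt d\,v_{i,l}\ge1/2\}$$
has size at least $d/10$. Likewise, the cosine between $v_i$ and $v_{i'}$ is $\kappa(\kappa(\kappa(r)))+o(1/n)$, where $r=\langle x_i,x_{i'}\rangle/n$. Convexity gives $1-\kappa(r)\ge(1-r)/2$, so this cosine is at most $1-1/(5n)$ for $i\ne i'$.

Fix $W_1,W_2,W_3,U$ satisfying these properties, $|v_i|\le1$, and Lemma A.4(a). Only $a$ remains random. By Lemma A.3, the centered Gaussian vector $\gamma=(\gamma_1,\dots,\gamma_{b'})$ satisfies
$$\frac\mu dI\preceq\operatorname{Cov}(\gamma)\preceq\frac{2b}dI\tag{8}$$
for some $\mu=n^{-O(1)}\le1$.

Each $f_0(x_i)=\sqrt d\,\gamma_i\cdot v_i$ has variance at most $2$. So with probability $1-o(1)$, we have $|f_0(x_i)|\le\log n$ and $|\gamma_i|\le n$ for all $i$. Let $\beta_i$ be $|c_0(x_i)|$ times the fraction of the batch equal to $x_i$. Then $\beta_i\ge1/(b(n+1))$, $\sum_i\beta_i\le1$, and
$$Z^*(x)_l=\sum_i\beta_i\,h(x_i)\,\Theta(x_i,x)\,\mathbf 1[v_{i,l}>0]\,\gamma_{i,l}.\tag{9}$$
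In particular, $|Z^*(x)|\le3n$.

*Many neurons isolate each landmark.* Let $Y_l=\sqrt d\,(\gamma_{1,l},\dots,\gamma_{b',l})$. Let $y_i\in\mathbb R^{b'}$ have $i$th coordinate $h(x_i)\sqrt\mu$ and all other coordinates zero. With $\delta=\sqrt\mu\,n^{-20}$, define
$$J_i^+=\{l\in I_i:|Y_l-y_i|\le\delta\},\qquad J_i^-=\{l\in I_i:|Y_l+y_i|\le\delta\}.$$
By (8), the density of $Y_l$ is $\Omega(1)$ on the ball of radius $2\sqrt\mu$ about the origin. Hence
$$\frac1d\sum_{l\in I_i}\max\big(0,\,1-|Y_l-y_i|/\delta\big)$$
has mean $\Omega(\delta^b)$. It is a $(1/\delta)$-Lipschitz function of $\gamma$, so the Gaussian Poincaré inequality bounds its variance by $2b/(d\delta^2)$. It is also a lower bound on $|J_i^+|/d$. The same argument applies to $J_i^-$. Since $d$ is a large power of $n$, with probability $1-o(1)$ all these sets have size at least $\nu d$, where $\nu=n^{-O(1)}$.

For $l\in J_i^+$, equation (9) gives
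$$\frac{\sqrt d}{\beta_i\sqrt\mu}\,Z^*(x)_l=\Theta(x_i,x)\pm n^{-18}\qquad\text{for all }x.\tag{10}$$
For $l\in J_i^-$, the same holds with $-\Theta(x_i,x)$. Thus $Z^*(x)$ is always positive on $J_i^+$ and always negative on $J_i^-$.

*Part (a).* Averaging (10) over $J_i^+$ gives a linear functional $L_i$ of norm $n^{O(1)}$ such that
$$L_i(\sigma(Z^*(x)))=\Theta(x_i,x)\pm n^{-18}.$$
This proves the lower bound on $|e_j|$.

Let $x,x'$ lie in different cells, and put $r_i=\langle x_i,x\rangle/n$ and $r_i'=\langle x_i,x'\rangle/n$. Choose $i$ with $r_i\ne r_i'$. Some $i'$ satisfies $\{r_i,r'_{i'}\}\ne\{r_{i'},r'_i\}$, since otherwise both profiles would be constant. For $v=\sigma(Z^*(x))$ and $v'=\sigma(Z^*(x'))$, Lemma A.2 gives
$$|L_i(v)L_{i'}(v')-L_{i'}(v)L_i(v')|\ge n^{-14}/2.$$
The expression inside the absolute value is an alternating bilinear form of norm $n^{O(1)}$, and $|v|,|v'|\le3n$. So the angle between $v$ and $v'$ is at least $n^{-O(1)}$.

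Also, $e_j$ vanishes on $J_i^-$, where the entries of $v_i$ are at least $1/(2\sqrt d)$. So the angle between $e_j$ and $v_i$ is at least $\sqrt\nu/2$.

All these vectors have nonnegative coordinates. We can therefore apply Lemma A.3 to the directions of all the $e_j$ and $v_i$ together. Their block matrix for $M$ is $\succeq I/P$. Since $\langle\sigma_v,\sigma_{v'}\rangle=v^\top M(v,v')v'$, this proves (a). By Lemma A.4(a), their block matrix for $\hat M$ is also $\succeq I/P$.

*Part (b).* Fix a profile and a coordinate $l$. If $v_{i,l}=0$ for all $i$, then (9) is zero. Otherwise, choose $i$ with $v_{i,l}>0$.

Condition only on the numbers $\gamma_{i'}\cdot v_{i'}$, $i'\le b'$, which determine all the $\beta_{i'}$. Then (9) is a fixed linear functional of $\gamma$. Since $|I_i|\ge d/10$ and $|v_i|\le1$, the $l$th coordinate vector is at distance at least $1/8$ from the span of $v_i$. By (8), the conditional variance of (9) is at least $(\mu/d)(\beta_i/8\pi)^2$. This is at least $1/P$ when $\beta_i\ge1/(b(n+1))$. Gaussian anti-concentration and a union bound over the at most $d(n+1)^b$ choices prove (b).

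*Part (c).* Condition on a value of $\gamma$ for which the conclusions leading to part (a) hold. This fixes all the $e_j$ and $J_1^+$.

For a given $j$, condition also on $\Gamma_0(e_{j'})$ for all $j'\ne j$. The conditional covariance of $\Gamma_0(e_j)$ is a Schur complement of the block matrix for $\hat M/d$, so it is $\succeq I/P$.

Since $|J_1^+|\ge\nu d>2(n+1)^b+b$, we can choose a unit vector $u_j$, supported on $J_1^+$, that is orthogonal to all the $v_i$, to all the $e_{j'}$ including $e_j$, and to all $\Gamma_0(e_{j'})$ with $j'\ne j$. This choice uses only the conditioned values. By anti-concentration and a union bound, $|u_j\cdot\Gamma_0(e_j)|\ge1/P$ for all $j$ with probability $1-o(1)$. Take
$$u=\sum_j\frac{u_j}{u_j\cdot\Gamma_0(e_j)}.\qquad∎$$

### A.4 The later steps

From now on, fix a first batch and an initialization for which Lemmas A.4 and A.5 hold.

**Lemma A.6.** *For any later batches, any $1\le t\le T+1$, any $v$ and any $x\in C_j$,*
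$$\|A_t\|\le P,\qquad|\Gamma_t(v)|\le P,\qquad\|\Delta_t\|\le P\tau,\qquad|Z_t(x)-RZ^*(x)|\le P\tau,\tag{11}$$
$$F_t(v_t(x))=w(x)\,RF_t(e_j)+g_t(x)\cdot\Delta_t(x)\pm P,\tag{12}$$
$$u\cdot g_t(x)\ge1/2.\tag{13}$$

*Proof of (11).* By Lemma A.5(a), there is $A^\dagger\in L^2(\omega)$ with $\|A^\dagger\|\le P$ such that
$$F^\dagger(v)=F_0(v)+\langle A^\dagger,\sigma_v\rangle$$
vanishes at every $e_j$. The function $F^\dagger$ is positively homogeneous and $P$-Lipschitz.

We show by induction that $\|A_t-A^\dagger\|\le\|A^\dagger\|+2$. This holds for $t=1$, since $\|A_1\|\le1$. Suppose it holds at times $1,\dots,t$. Apply Lemma A.4(c) successively at these times. Equation (4) gives $|\Gamma_s|\le n+2\|A^\dagger\|+3$. The definition of $\Delta_s$, together with (1) and (3), then gives the other bounds in (11), with a value of $P$ independent of $s$. These bounds imply the hypothesis of Lemma A.4(c) at the next time.

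For $1\le s\le t$ and $x\in C_j$, we have $|v_s(x)-Rw(x)e_j|\le P\tau$, and hence $|F^\dagger(v_s(x))|\le P\tau$. By (2) and (5),
$$c_s(x)\,\langle A_s-A^\dagger,\sigma_{v_s(x)}\rangle\le P\tau.$$
Since $|v_s(x)|\le PR$, expanding the square gives
$$\|A_{s+1}-A^\dagger\|^2-\|A_s-A^\dagger\|^2\le P\alpha_s\tau/R+P\alpha_s^2.$$
By (1), these increments sum to at most $P\tau^2(R^{-1}+T^{-1/2})\le1$. Thus $\|A_{t+1}-A^\dagger\|^2\le(\|A^\dagger\|+1)^2+1$, which completes the induction.

*Proof of (12).* Every point $v$ on the segment from $Rw(x)e_j$ to $v_t(x)$ makes an angle at most $P\tau/R$ with $e_j$. By Lemma A.4(b), (4), (7) and Cauchy–Schwarz,
$$|\Gamma_t(v)-\Gamma_t(e_j)|\le P(\tau/R)^{1/4}\le\tau^{-2}.\tag{14}$$
By Lemma A.5(b) and (11), $Z_t(x)$ has the same sign as $Z^*(x)$ in every coordinate where the latter is nonzero. This gives the exact identity
$$v_t(x)-Rw(x)e_j=D(Z_t(x))\big(Z_t(x)-RZ^*(x)\big),$$
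which also holds in the coordinates where $Z^*(x)$ is zero. Integrating $\Gamma_t$ along the segment and using (14), we obtain
$$F_t(v_t(x))-w(x)RF_t(e_j)=g_t(x)\cdot\big(Z_t(x)-RZ^*(x)\big)\pm1.$$
Now apply (3) and $|Z_0(x)|\le1$.

*Proof of (13).* The vector $Z_t(x)$ is positive on the support of $u$, so $u\cdot g_t(x)=u\cdot\Gamma_t(v_t(x))$. By (14), (4) and Lemma A.5(c), this equals
$$1+\mathbb E_\omega\big[A_t(\omega)\mathbf 1[\omega\cdot e_j>0]\,(\omega\cdot u)\big]+o(1).$$
In the definition of $A_t$, replace each $v_s(x')$ with $s\ge1$ by $R\sigma(Z^*(x'))$. This changes $A_t$ by at most $P\tau^2/R$ in norm. The resulting function depends on $\omega$ only through its inner products with the $v_0(x_i)$ and the $e_{j'}$. These are jointly independent of the centered variable $\omega\cdot u$. So the expectation has absolute value at most $P\tau^2/R=o(1)$. ∎

### A.5 Proof of Theorem 4.3 via calibration

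We write $\mathbb E_\rho$ for expectation over a fresh input, $\mathbb E_t$ for expectation over $S_t$ given the past, and $\mathbb E$ for expectation over all later batches. Sums over $t$ run from $1$ to $T$. The calibration error on the cells is
$$\Phi_t=\sum_j\Big|\mathbb E_\rho\big[c_t(x)w(x)\mathbf 1[x\in C_j]\big]\Big|.$$

**Lemma A.7.** $\sum_t\alpha_t\,\mathbb E\,\Phi_t\le P\sqrt\tau$.

*Proof.* For $A\in L^2(\omega)$ and $\Delta\in\mathcal H^d$, put $v(x)=\sigma(Z_0(x)+RZ^*(x)+\Delta(x))$ and
$$\mathcal L(A,\Delta)=\frac1{R\sqrt d}\,\mathbb E_\rho\log\Big(1+\exp\big(-h(x)\sqrt d\,[F_0(v(x))+\langle A,\sigma_{v(x)}\rangle]\big)\Big).$$
For $A$ and $\Delta$ within the bounds (11), we have $|v(x)|\le PR$. Hence $0\le\mathcal L\le P$, the Hessian of $\mathcal L$ in $A$ has norm at most $PR$, and $\mathcal L$ is $(P/R)$-Lipschitz in $\Delta$.

Let $G_t=R^{-1}\mathbb E_\rho[c_t(x)\sigma_{v_t(x)}]$. Then $\mathbb E_t[A_{t+1}-A_t]=\alpha_tG_t$. By (3) and (5),
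$$\nabla_A\mathcal L(A_t,\Delta_t)=-G_t\pm PR\xi.$$
Both $A_t$ and $\Delta_t$ change by at most $P\alpha_t$ in step $t$. Changing first $A$ and then $\Delta$, we get
$$\mathbb E_t\mathcal L(A_{t+1},\Delta_{t+1})\le\mathcal L(A_t,\Delta_t)-\alpha_t\|G_t\|^2+P\alpha_t\big(R\xi+R\alpha_t+R^{-1}\big).$$
By (1), the last terms sum to at most $1$. So $\sum_t\alpha_t\mathbb E\|G_t\|^2\le P$, and Cauchy–Schwarz gives $\sum_t\alpha_t\mathbb E\|G_t\|\le P\sqrt\tau$.

Finally, (11) implies
$$G_t=\sum_j\mathbb E_\rho\big[c_t(x)w(x)\mathbf 1[x\in C_j]\big]\,\sigma_{e_j}\pm P\tau/R.$$
By Lemma A.5(a), $\Phi_t\le P\|G_t\|+P\tau/R$, and the lemma follows. ∎

**Lemma A.8.** $\mathbb E\|\Delta_{T+1}\|\le P\sqrt\tau$.

*Proof.* Fix $t$ and the past. Put $m(x)=g_t(x)\cdot\Delta_t(x)$ and $B_j=RF_t(e_j)$. By (2) and (12),
$$c_t(x)\big(w(x)B_j+m(x)\big)\le P\qquad(x\in C_j).$$
The numbers $B_j$ may be very large, so we truncate them. Let $K=\pi\max_x|m(x)|\le P\|\Delta_t\|$, and let $B_j'$ be the point of $[-K,K]$ nearest to $B_j$.

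Since $w(x)K\ge|m(x)|$, the number $w(x)B_j'+m(x)$ lies between $0$ and $w(x)B_j+m(x)$. So the displayed inequality remains true with $B_j'$ in place of $B_j$. Averaging it over $\rho$ gives
$$\mathbb E_\rho[c_t(x)m(x)]\le P+P\|\Delta_t\|\Phi_t.$$
By the reproducing property,
$$\mathbb E_t\|\Delta_{t+1}\|^2-\|\Delta_t\|^2\le2\alpha_t\,\mathbb E_\rho[c_t(x)m(x)]+P\alpha_t^2\le P\alpha_t\big(1+\|\Delta_t\|\Phi_t\big).$$
Let $\Psi_t=\sqrt{\tau+\|\Delta_t\|^2}$. Concavity of the square root gives
$$\mathbb E_t\Psi_{t+1}-\Psi_t\le P\alpha_t\big(\tau^{-1/2}+\Phi_t\big).$$
Sum over $t$, using $\Psi_1=\sqrt\tau$, (1) and Lemma A.7. ∎

*Proof of Theorem 4.3.* Let $Q$ witness that $E$ is simple. Since $c_t$ has the sign of $h$, we have $c_t(x)Q(x)\ge|c_t(x)|\mathbf 1_E(x)$. By (13),
$$\langle u\cdot\Delta_{T+1},Q\rangle_{\mathcal H}=\sum_t\frac{\alpha_t}b\sum_{x\in S_t}c_t(x)Q(x)\,u\cdot g_t(x)\ \ge\ \frac12\sum_t\frac{\alpha_t}b\sum_{x\in S_t}|c_t(x)|\mathbf 1_E(x).$$
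By Lemmas A.1 and A.5(c), the left side is at most $P\|\Delta_{T+1}\|$. Lemma A.8 now gives
$$\sum_t\alpha_t\,\mathbb E\,\mathbb E_\rho\big[|c_t|\mathbf 1_E\big]\le P\sqrt\tau.\tag{15}$$

Let $\psi$ be a best landmark rule for the first batch, and put $\epsilon_\psi=\Pr_\rho[x\notin E,\ \psi(x)\ne h(x)]$. Since $\psi$ is constant on cells, $|\mathbb E_\rho[c_tw\psi]|\le\Phi_t$. We also have
$$|c_t|=c_t\psi+2|c_t|\,\mathbf 1[\psi\ne h].$$
Every misclassified input has $|c_t|\ge1/2$, and $1/\pi\le w\le3$. Therefore
$$\operatorname{err}_{h,\rho}(f_t)\le2\pi\,\mathbb E_\rho[|c_t|w]\le2\pi\Phi_t+12\pi\Big(\epsilon_\psi+\mathbb E_\rho\big[|c_t|\mathbf 1_E\big]\Big).$$
Average over $t$, using $1/T\le2\alpha_t/\tau$ together with Lemma A.7 and (15). This yields
$$\mathbb E\,\operatorname{err}_{h,\rho}(\hat f)\le12\pi\,\epsilon_\psi+P/\sqrt\tau\le40\,\epsilon_\psi+o(1).$$
It remains to average over the first batch and the initialization. The failure of Lemma A.4 or A.5 contributes $o(1)$. All hyperparameters depend only on $n$ and $b$, and the size is $n^{O(1)}$. ∎

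## B Proof of Theorem 4.4

Let $q=2^k$ and $m=400k$. Let $\mathcal P$ be the set of points of the symplectic quadrangle over $\mathbb F_q$. The notation of Appendix A is not used here.

### B.1 The class

Identify $\mathbb F_q^4$ with the field $\mathbb K=\mathbb F_{q^4}$ by fixing a basis, and let $\operatorname{Tr}:\mathbb K\to\mathbb F_2$ be the trace. For a bivariate polynomial $\Pi$ over $\mathbb K$ of degree less than $2m$ in each variable, define
$$\chi(u,v)=\operatorname{Tr}\big([u,v]\cdot(\Pi(u,v)+\Pi(v,u))\big)\qquad(u,v\in\mathcal P).$$
This bit is zero whenever $u$ and $v$ lie on a common line. A standard limited-independence argument makes it pseudorandom on the other pairs.

**Lemma B.1.** *There is a choice of $\Pi$ with the following property. Let $\ell$ be a line, and let $\mu$ be a distribution on $\ell$ that gives each point mass at most $1/m$. Then fewer than $2m$ points $v\notin\ell$ satisfy*
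$$\big|\mathbb E_{u\sim\mu}(-1)^{\chi(u,v)}\big|>1/2.$$

*Proof.* Choose $\Pi$ uniformly. Fix a line $\ell$ and sets $A\subseteq\ell$ and $A'\subseteq\mathcal P\setminus\ell$ of size $m$. By interpolation, the values of $\Pi$ on $(A\cup A')^2$ are independent and uniform. At most $m$ pairs in $A\times A'$ have $[u,v]=0$. On the other pairs, the bits $\chi(u,v)$ are independent and uniform. Hoeffding's inequality gives
$$\Pr\Big[\Big|\sum_{u\in A,\,v\in A'}(-1)^{\chi(u,v)}\Big|>\frac{m^2}2\Big]\le2e^{-m^2/32}=2e^{-12.5km}.$$
There are at most $q^{4(2m+1)}\le2^{12km}$ triples $(\ell,A,A')$. So some $\Pi$ makes all these sums at most $m^2/2$ in absolute value.

Every $\mu$ in the statement is a convex combination of uniform distributions on $m$-element subsets of $\ell$. If $m$ points outside $\ell$ all had expectation above $1/2$, taking them as $A'$ would give a contradiction. The same holds for expectations below $-1/2$. ∎

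Fix such a polynomial $\Pi$.

**Lemma B.2.** *There is a constant $C_0\ge2$ such that, for large $k$ and every $n\ge k^{C_0}$, there is an injection $\operatorname{enc}:\mathcal P\to\{\pm1\}^n$ with the following properties.*

*(a) $\operatorname{dist}(\operatorname{enc}(u),\operatorname{enc}(v))\equiv2\chi(u,v)\pmod4$ for all $u,v$.*

*(b) Some multilinear polynomial $V$ of degree at most three vanishes on $\operatorname{enc}(\mathcal P)$ and takes values in $[1,n+1]$ on the rest of the cube.*

*Proof.* The expression $[u,v]\Pi(u,v)$ is a sum of $8m$ products of a function of $u$ and a function of $v$. The trace of a product is an $\mathbb F_2$-bilinear form in dimension $4k$. Hence
$$\operatorname{Tr}([u,v]\Pi(u,v))=\alpha(u)\cdot\beta(v)$$
for maps $\alpha,\beta:\mathcal P\to\mathbb F_2^{32mk}$ that have Boolean circuits of size $k^{O(1)}$.

Consider the string $(\alpha(u),\beta(u),\alpha(u)+\beta(u))$. It has even weight. The inner product modulo two of the strings for $u$ and $v$ is
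$$\alpha(u)\cdot\beta(v)+\beta(u)\cdot\alpha(v)=\chi(u,v).$$
Append either $00$ or $11$ to make the weight divisible by four. This does not change inner products modulo two.

Take a circuit of size $k^{O(1)}$ and fan-in two that reads $4k$ bits, checks that they describe a point $u$, and computes the string above. Append four copies of the value of every wire, including the input wires. Then pad with zeros to length $n$. The weights are still divisible by four, and the inner products modulo two are still $\chi(u,v)$.

The Hamming distance between two strings is the sum of their weights minus twice the size of their intersection. This proves (a), after converting bits to signs.

The encodings are exactly the strings that satisfy the gate constraints, the copy constraints, the padding constraints and the acceptance condition. There are at most $n+1$ constraints, each on at most three coordinates. Let $V$ count the violated constraints. ∎

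Set $k=\lfloor n^{1/C_0}\rfloor$, and identify each point with its encoding. For a line $\ell$, let $h_\ell$ equal $+1$ on $\ell$ and $-1$ everywhere else on the cube. Define
$$\mathcal F_n=\{h_\ell:\ell\text{ is a line}\}.$$

### B.2 A few landmarks suffice

Fix $h=h_\ell$, a distribution $\rho$ on the cube, and $\delta\in(0,1)$. Assume that $n\ge1/\delta$. Call a point of $\ell$ *heavy* if its mass under $\rho$ exceeds $1/(nm)$, and *light* otherwise. There are at most $nm$ heavy points. Let $p$ be the total mass of the light points.

If $p>\delta$, let $\mu$ be $\rho$ conditioned on the light points. It gives each point mass at most $1/(nm\delta)\le1/m$. Call the fewer than $2m$ points in Lemma B.1 *exceptional*. If $p\le\delta$, no point is exceptional.

Let $E_0$ consist of the heavy and exceptional points, and let $E=E_0\cup(X\setminus\mathcal P)$. The function
$$Q=-V+h\,\mathbf 1_{E_0}$$
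vanishes outside $E$ and satisfies $hQ\ge1$ on $E$. By Parseval's identity, the coefficient vector of $V$ has norm at most $n+1$. Also $|E_0|\le(n+2)m\le n^4$. So $E$ is simple for $h$.

If $p\le\delta$, the constant rule $-1$ shows that $\operatorname{opt}_b(h,\rho,E)\le\delta$.

Otherwise, let $\psi(x)=+1$ exactly when the distances from $x$ to all the light landmarks are congruent modulo four. This is a landmark rule. By Lemma B.2(a), it is correct on every point of $\ell$.

Consider a negative input $v\notin E$. It is a point outside $\ell$ that is not exceptional. Each landmark is therefore a light point $u$ with $\chi(u,v)=0$ with probability at least $p/4$. It is a light point with $\chi(u,v)=1$ with probability at least $p/4$ as well. If both kinds occur among the landmarks, then $\psi(v)=-1$. Hence
$$\operatorname{opt}_b(h,\rho,E)\le2(1-\delta/4)^b\le\delta$$
for $b=\lceil(4/\delta)\ln(2/\delta)\rceil$.

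### B.3 The lower bounds

Let $Y$ be the point-line incidence matrix, and let $J$ be the all-ones matrix. The $(v,\ell)$ entry of $YY^\top Y$ counts the pairs $(\ell',u)$ with $v\in\ell'$ and $u\in\ell'\cap\ell$. This count is $1$ if $v\notin\ell$, and $2q+1$ if $v\in\ell$. Thus
$$YY^\top Y=2qY+J.$$
The constant vectors are singular vectors of $Y$, with singular value $q+1$. By the identity, every other singular value is $0$ or $\sqrt{2q}$.

For $g:\mathcal P\to\mathbb R$, let $\partial_\ell(g)$ be the mean of $g$ on $\ell$ minus its mean on $\mathcal P$. Write $\|g\|_2^2$ for the mean of $g^2$ on $\mathcal P$. The singular value bound implies that, for a uniformly random line,
$$\mathbb E_\ell\,\partial_\ell(g)^2\le\frac{2q}{(q+1)^2}\|g\|_2^2\le\frac2q\|g\|_2^2.\tag{16}$$
Let $\rho_{h_\ell}$ be the equal mixture of the uniform distributions on $\ell$ and on $\mathcal P\setminus\ell$. Put $\vartheta=|\ell|/|\mathcal P|=1/(q^2+1)$.

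**Dimension complexity.** The matrix $(q^2+1)Y-J$ has entries $q^2$ and $-1$, with signs $h_\ell(v)$. It annihilates constant vectors, so its norm is at most $(q^2+1)\sqrt{2q}$. By Theorem 3.2,
$$\operatorname{dc}(\mathcal F_n)\ge\frac{q+1}{\sqrt{2q}}\ge\sqrt{q/2}.$$

**Random features.** Fix a feature map of dimension at most $B$. Let $g_1,g_2,\dots$ be an orthonormal basis, for $\|\cdot\|_2$, of the span of its coordinates restricted to $\mathcal P$. For $g$ in this span, under $\rho_{h_\ell}$,
$$\mathbb E[h_\ell g]=\frac{\partial_\ell(g)}{2(1-\vartheta)},\qquad\mathbb E[g^2]\ge\frac12\|g\|_2^2.$$
For nonzero $g$, completing the square and applying Cauchy–Schwarz gives
$$\frac12\mathbb E(g-h_\ell)^2\ge\frac12-\frac{(\mathbb E[h_\ell g])^2}{2\,\mathbb E[g^2]}\ge\frac12-\frac12\sum_i\partial_\ell(g_i)^2.$$
The final bound also holds for $g=0$. By (16), its average over $\ell$ is at least $1/2-B/q$. This remains true after averaging over $\phi\sim\mathcal E$.

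**Statistical queries.** Consider an SQ method with at most $q^{1/4}$ queries of tolerance at least $q^{-1/4}$, and fix its randomness. Answer its queries according to the reference distribution in which $x$ is uniform on $\mathcal P$ and the label $y$ is an independent uniform sign. This determines a sequence of queries and an output $f$. Append the query $\mathbf 1[yf(x)\le0]$, whose reference value is at least $1/2$.

For any query $\varphi$, the true value under $(h_\ell,\rho_{h_\ell})$ differs from the reference value by at most
$$\tfrac12\big|\partial_\ell(\varphi(\cdot,+1))\big|+\vartheta.$$
By (16) and Markov's inequality, this exceeds $q^{-1/4}$ for at most a $2q^{-1/2}$ fraction of the lines. So for all but a $4q^{-1/4}$ fraction of the lines, every reference answer is valid and $f$ has error at least $1/2-q^{-1/4}$.

Use the oracle that gives the reference answer whenever it is valid, and the true value otherwise. Averaging over the randomness of the method, some line has expected error at least
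$$(1-4q^{-1/4})\big(\tfrac12-q^{-1/4}\big)\ge\tfrac12-3q^{-1/4}.$$

Finally, take $c=1/(2C_0)$. For large $n$, the number $B=2^{n^c}$ satisfies $3B\le q^{1/4}$. The three bounds above then give parts 2 and 3 of Theorem 3.1, which completes the proof of Theorem 4.4. ∎
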